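# QUEL: One linear bandit algorithm that is nearly minimax optimal for every log-concave noise law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic linear bandit problem when the reward noise has an unknown log-concave distribution. Existing noise-adaptive algorithms adapt to the size of the noise, and their regret bounds grow like the square root of the horizon. We show that the minimax regret is determined by the *shape* of the noise. In dimension $d$ and over $n$ rounds, it equals $\min\{n,\ d+\sqrt d\,n\,\omega(d/n)\}$ up to logarithmic factors, where $\omega$ is the Hellinger modulus of the noise. This is $d\sqrt n$ for Gaussian noise, but only $d^{3/2}$ for uniform or exponential noise. A single one-pass algorithm attains this rate for all log-concave laws, even when the action sets are chosen adaptively. The lower bound holds separately for each law, on a fixed action set, against algorithms that know the law.

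## 1 Introduction

In the *linear bandit* problem a learner repeatedly picks a vector $A_t$ from a set of available actions in $\mathbb R^d$ and receives the reward
$$y_t=\langle A_t,\theta^*\rangle+\eta_t .$$
The parameter $\theta^*$ is unknown and $\eta_t$ is noise. Performance over $n$ rounds is measured by the *regret* against the best action of each round. Optimistic algorithms have regret $\widetilde{\mathcal O}(d\sqrt n)$ [DHK08, APS11], and this cannot be improved for Gaussian noise [RT10].

The distribution of the noise is rarely known, and much work has gone into adapting to it. That work summarizes the noise by one number. For bounded noise with unknown variance $\sigma^2$, the best guarantee is $\widetilde{\mathcal O}(d+\sigma d\sqrt n)$ [ZHZZG23].

The variance, however, does not determine how informative an observation is. From $n$ samples, the location of a Gaussian can be found to within $n^{-1/2}$, and that of a uniform distribution to within $n^{-1}$. A bandit algorithm ought to benefit from this, but there are two obstacles. First, exploration needs valid confidence sets as well as accurate estimates, so the learner must certify that the noise is favorable while it is still uncertain about $\theta^*$. Second, the information in an observation need not be quadratic in the prediction error, whereas the usual analysis of linear bandits relies on quadratic geometry. We therefore ask:

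*What is the minimax regret of linear bandits under a given noise distribution, and can one algorithm attain it without knowing that distribution?*

### 1.1 Our contributions

We answer both questions, up to logarithmic factors, for every log-concave distribution. Neither symmetry nor smoothness is assumed. Let $\omega(\alpha)$ be the largest shift that moves the noise law by at most $\alpha$ in squared Hellinger distance. The minimax regret is $d+\sqrt d\,n\,\omega(d/n)$, capped at $n$. For noise of scale $\sigma$ this gives the following rates.

| Noise | $\omega(\alpha)$ | Minimax regret, capped at $n$ |
|---|---|---|
| Gaussian, Laplace | $\sigma\sqrt\alpha$ | $d+\sigma d\sqrt n$ |
| Gamma with fixed shape $k\in(1,2)$ | $\sigma\alpha^{1/k}$ | $d+\sigma d^{1/2+1/k}n^{1-1/k}$ |
| Uniform, exponential | $\sigma\alpha$ | $d+\sigma d^{3/2}$ |

The rate is always $\mathcal O(d+\sigma d\sqrt n)$, and it can be smaller by a polynomial factor. To our knowledge it had not been determined even for *known* uniform noise.

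Our algorithm, QUEL (for QUantile ELlipsoids), runs online quantile regression at logarithmically many levels. Its confidence ellipsoid contracts only when a reward lands close to the predicted quantile. We show that this keeps the ellipsoid valid under every log-concave law, and that the widths then decrease as fast as the law allows. The algorithm never estimates $\omega$.

### 1.2 Related work

The closest results are the noise-adaptive bounds for linear bandits. Adaptation to unknown variances was developed in [ZYJD21, KYJ22, ZHZZG23], and adaptation to an unknown sub-Gaussian parameter in [JK24]. These papers allow the noise law to change between rounds, which we do not. Their bounds are of order $\sqrt n$ for every fixed nondegenerate law. Polylogarithmic regret was obtained in [LT24] when the noise vanishes near the optimal action. In our setting the noise does not depend on the action.

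For finitely many unrelated arms, subsampling algorithms attain the asymptotically optimal regret in an unknown one-parameter exponential family [Cha20, BKM20]. Those results concern a fixed instance as $n\to\infty$. Ours are finite-time, uniform over instances, and sharp in the dimension.

Adapting to the shape of the noise is a classical topic in estimation [Sto75, Bic82], and the Hellinger modulus is a standard benchmark [DL91]. Recent work gives finite-sample adaptive estimators for the center of a symmetric univariate distribution [GLP23, KXZ24]. In particular, Compton and Valiant [CV25] nearly attain the modulus for mixtures of symmetric log-concave laws with a common center. Fast rates for regression with irregular noise appear in [Smi94, Che05, YN24]. These works treat data that are not collected adaptively.

Our construction borrows several known ideas. We use the quantile score [KB78], with one intercept per level as in composite quantile regression [ZY08], and a window estimate of its curvature [Pow91]. The update is a form of online Newton step [HAK07], which was used to build bandit confidence sets in [ZYJXZ16]. The step sizes follow AdaGrad [DHS11], and rounds are grouped by uncertainty as in [Aue02, ZHZZG23]. Pairing a greedy action with an optimistic challenger comes from dueling bandits [BSH22], and randomizing between actions to remove an unknown offset comes from [KWS18, KK21]. Lemma 3(b) is a version of the reverse data-processing inequality for threshold tests [PJL23]. The lower bound uses a Gaussian prior, as in [RT10].

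## 2 Problem statement

**Notation and definitions.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\|x\|_V^2=x^\top Vx$. The notation $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$.

For a density $f$ on $\mathbb R$, let $f_s(x)=f(x-s)$ and define
$$H^2(s):=\frac12\int\big(\sqrt f-\sqrt{f_s}\big)^2,\qquad \omega(\alpha):=\sup\{s\ge0:H^2(s)\le\alpha\},\quad \alpha\in(0,1).$$
The function $H^2$ is even and continuous, vanishes only at $0$, and tends to $1$ at infinity. Hence $0<\omega(\alpha)<\infty$ and $H^2(\omega(\alpha))=\alpha$.

### 2.1 Setup

The learner knows $d$ and the horizon $n\ge4d$. The parameter $\theta^*\in\mathbb B$ is unknown. In round $t$ the learner is shown a nonempty compact set $\mathcal A_t\subseteq\mathbb B$, which may depend on $\theta^*$ and on everything that happened in earlier rounds. It picks $A_t\in\mathcal A_t$ and observes $y_t=\langle A_t,\theta^*\rangle+\eta_t$. Its regret is
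$$R_n:=\sum_{t=1}^n\max_{a\in\mathcal A_t}\langle a-A_t,\theta^*\rangle .$$

**Noise model.** Each $\eta_t$ is drawn, independently of everything before it, from the same unknown log-concave density $f$ with distribution function $F$. We normalize so that $\mathbb E\eta_t^2\le1$. The noise need not be centered.

We often use the following consequence of log-concavity. For every $s>0$,
$$x\mapsto f(x-s)/f(x)\ \text{ is nondecreasing on the interval }\{f>0\}.\tag{1}$$

## 3 Construction of confidence sets

Let $L:=\lceil\log_2n\rceil\ge2$, and define the set of *levels*
$$\mathcal P:=\{2^{-i},\ 1-2^{-i}:\ 1\le i\le L\}.$$
For $p\in\mathcal P$, put $\bar p:=\min\{p,1-p\}$ and $q_p:=F^{-1}(p)$. We estimate the augmented parameter
$$\xi^*:=\big(\theta^*,(q_p)_{p\in\mathcal P}\big)\in\mathbb R^d\times\mathbb R^{\mathcal P}.$$
If $e_p$ is the basis vector of level $p$, then $\langle(a,e_p),\xi^*\rangle$ is the $p$-quantile of the reward of action $a$.

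We maintain an estimate $\xi_t$ and a matrix $V_t$, starting from $\xi_1=0$ and $V_1=I/n$. In round $t$ the algorithm selects an action $A_t$ and a level $p_t$. The feature, width, residual and score are
$$x_t:=(A_t,e_{p_t}),\quad \varepsilon_t:=\|x_t\|_{V_t^{-1}},\quad r_t:=y_t-\langle x_t,\xi_t\rangle,\quad \psi_t:=p_t-\mathbb I[r_t\le0].$$
Since $V_t\succeq V_1$ throughout, we have $0<\varepsilon_t\le\sqrt{2n}<2^L$.

If $\varepsilon_t<2^{-L}$, we set the step size $\gamma_t:=0$. Otherwise round $t$ joins the *bucket* $(p_t,j)$, where $j=\lfloor\log_2\varepsilon_t\rfloor$ lies in $\mathcal J:=\{-L,\dots,L-1\}$. There are at most $4L^2$ buckets. Let $S_t$ be the sum of $\psi_i^2$ over earlier rounds $i$ of the same bucket, and set
$$\gamma_t:=(1+S_t/d)^{-1/2}.$$
The update is
$$\xi_{t+1}:=\xi_t+\gamma_t\psi_t\frac{V_t^{-1}x_t}{\varepsilon_t},\qquad V_{t+1}:=V_t+h_t\frac{x_tx_t^\top}{\varepsilon_t^2},\qquad h_t:=\frac{\gamma_t}{128L}\,\mathbb I\big[|r_t|\le2\varepsilon_t\big].\tag{2}$$

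**Lemma 1.** *Let $\beta:=48\sqrt d\,L^2$. With probability at least $1-1/n$, we have $\|\xi_t-\xi^*\|_{V_t}\le\beta$ for all $t\le n+1$.*

A stronger statement is proved in Section 5.1.

## 4 Algorithm and main result

Let $\theta_t$ denote the first $d$ coordinates of $\xi_t$.

> **Algorithm 1: QUEL.** For $t=1,\dots,n$:
>
> 1. Compute the greedy action $b_t\in\arg\max_{a\in\mathcal A_t}\langle a,\theta_t\rangle$.
> 2. Compute the challenger $b_t'\in\arg\max_{a\in\mathcal A_t}\big\{\langle a-b_t,\theta_t\rangle+\beta\|(a-b_t,0)\|_{V_t^{-1}}\big\}$.
> 3. Choose $A_t\in\{b_t,b_t'\}$ by a fair coin. Independently, draw $p_t$ uniformly from $\mathcal P$.
> 4. Play $A_t$, observe $y_t$, and apply the update (2).

The update takes $\mathcal O((d+L)^2)$ operations, and no past observations are stored. For a finite action set, a whole round takes $\mathcal O(|\mathcal A_t|(d+L)^2)$ operations.

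The analysis shows that a round can make progress in two ways. If the predicted quantile is within $\varepsilon_t$ of the truth, then the window in (2) covers the true quantile, and the ellipsoid contracts in proportion to the noise mass there. If the prediction is far off, then the score is biased and moves $\xi_t$ toward $\xi^*$. The total amount of each kind of progress is $\widetilde{\mathcal O}(d)$.

Every bucket starts with the largest step size, as though its quantile lay at a sharp edge of the density, and slows down as its scores accumulate variance. Uninformative levels therefore do limited harm, and the best level need not be identified.

**Theorem 2.** *Let $n\ge4d$, let $f$ be any log-concave density with second moment at most one, and define*
$$\mathcal R_f(d,n):=\min\big\{n,\ d+\sqrt d\,n\,\omega(d/n)\big\}.$$

*(a) For every $\theta^*\in\mathbb B$ and every adaptive choice of action sets, QUEL satisfies*
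$$R_n\lesssim L^{14}\,\mathcal R_f(d,n)$$
*with probability at least $1-1/n$. The same bound holds for $\mathbb ER_n$.*

*(b) Let $\mathcal A_t=\mathbb B$ for all $t$. For every algorithm, including one that knows $f$, there is a $\theta^*\in\mathbb B$ for which*
$$\mathbb ER_n\gtrsim\mathcal R_f(d,n).$$

*The implied constants do not depend on $f$.*

Part (a) recovers the variance-adaptive rate up to logarithmic factors. To see this, let $f$ have mean $\mu$ and variance $\sigma^2$. Applying the Cauchy–Schwarz inequality to $s=\int(x-\mu-s/2)(f_s-f)$ gives $s^2\le H^2(s)(8\sigma^2+2s^2)$. Thus $\omega(\alpha)\le4\sigma\sqrt\alpha$ for $\alpha\le1/4$, and $\mathcal R_f(d,n)\le d+4\sigma d\sqrt n$.

The improvement can be large. For the uniform law on an interval of length $\sigma$ we have $H^2(s)=\min\{1,|s|/\sigma\}$, so that $\mathcal R_f(d,n)\le d+\sigma d^{3/2}$.

Some restriction on the shape of the noise is necessary in part (a). Consider the uniform law on $N\ge2$ points drawn independently from $\mathcal N(0,1/2)$. Almost surely it shares at most one atom with any nonzero shift of itself, so its modulus at $d/n$ is zero. As $N\to\infty$, its second moment is below one with probability tending to one. Moreover, averaged over the points, the law of $n$ draws from it converges in total variation to that of $n$ independent Gaussians. By part (b), every algorithm has regret of order at least $\min\{n,d\sqrt n\}$ for one of these laws.

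## 5 Analysis

We first show that the ellipsoid is valid and that the total progress is bounded (Lemma 5). We then deduce that few rounds have a large width (Lemma 6), which gives part (a). Part (b) is proved in Section 5.3.

For $s>0$, we measure how well a quantile detects a shift of size $s$ by
$$m_p(s):=\min\{F(q_p+s)-p,\ p-F(q_p-s)\},\qquad J(s):=\max_{p\in\mathcal P}\frac{m_p(s)^2}{\bar p}.$$
The function $m_p$ is nondecreasing, and $0<m_p(s)\le\bar p$. The next lemma collects what we need from log-concavity. It is proved in Appendix A.

**Lemma 3.** *The following hold for every log-concave density.*

*(a) If $p\in\mathcal P$, $\varepsilon>0$ and $|z|\ge2L$, then*
$$|z|\cdot\mathbb P\big(|\eta-q_p-\varepsilon z|\le2\varepsilon\big)\le32L\,|F(q_p+\varepsilon z)-p|.$$

*(b) For all $s>0$, we have $H^2(s)\le3/n+4LJ(s)$.*

*(c) The function $H^2$ is nondecreasing on $[0,\infty)$. For $\alpha\le1/2$, $s\ge\omega(\alpha)$ and $\lambda\in(0,1]$,*
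$$\frac1{H^2(s)}\le1+\frac{\omega(\alpha)}{\alpha s},\qquad H^2(\lambda\omega(\alpha))\le2\lambda\alpha .$$

Let $\mathbb E_t$ and $\mathbb P_t$ condition on everything up to and including the choice of $A_t$ and $p_t$. Define
$$\Phi_t:=\|\xi_t-\xi^*\|_{V_t}^2,\qquad z_t:=\langle x_t,\xi_t-\xi^*\rangle/\varepsilon_t,$$
$$M_t:=|F(q_{p_t}+\varepsilon_tz_t)-p_t|,\qquad W_t:=\mathbb P_t(|r_t|\le2\varepsilon_t).$$
By Cauchy–Schwarz, $z_t^2\le\Phi_t$. Since $r_t=\eta_t-q_{p_t}-\varepsilon_tz_t$, we have $\mathbb P_t(r_t\le0)=F(q_{p_t}+\varepsilon_tz_t)$. It follows that
$$\mathbb E_t[\psi_tz_t]=-|z_t|M_t,\qquad \mathbb E_t[\psi_t^2]=p_t(1-p_t)+(1-2p_t)\big(\mathbb P_t(r_t\le0)-p_t\big)\le\bar p_t+M_t.\tag{3}$$

Let $\chi_t:=\mathbb I[\Phi_t\le\beta^2]$, and put
$$X_t:=\chi_t\gamma_t\psi_tz_t,\qquad Y_t:=\chi_th_tz_t^2\,\mathbb I[|z_t|\ge2L],\qquad \Gamma_t:=\sum_{i\le t}\chi_i\gamma_i|z_i|M_i .$$
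Finally, define
$$D_t:=\|(b_t'-b_t,0)\|_{V_t^{-1}},\qquad N_j:=\#\{t\le n:D_t\ge2^{j+1}\},$$
and let $p(j)$ be a level that attains the maximum in $J(2^j)$.

We work on the intersection $\mathcal E$ of the following events:
$$
\begin{aligned}
\mathcal E_1&:\quad \sum_{i\le t}X_i\le-\Gamma_t+48L\sum_{i\le t}\gamma_i^2\psi_i^2+\frac{\beta^2}{16}\quad\text{for all }t\le n,\\
\mathcal E_2&:\quad \sum_{i\le t}Y_i\le\frac{\Gamma_t}2+\frac{3\beta^2}{32}\quad\text{for all }t\le n,\\
\mathcal E_3&:\quad \sum_{t\le n}\gamma_tW_t\le192L\sum_{t\le n}h_t+6L,\\
\mathcal E_4&:\quad \sum_{t\in(p,j)}\psi_t^2\le2\sum_{t\in(p,j)}(\bar p+M_t)+12L\quad\text{for every bucket }(p,j),\\
\mathcal E_5&:\quad \frac{N_j}{4L}\le\frac32\,\#\{t\le n:p_t=p(j),\ \varepsilon_t\ge2^j\}+6L\quad\text{for every }j\in\mathcal J.
\end{aligned}
$$
Each is an application of Lemma 8 in Appendix B, with $\log(1/\delta)=3L$.

- For $\mathcal E_1$, use (3) and (8) with $R=\beta$ and $\lambda=48L/\beta^2$. This choice is allowed because $\beta\ge96L$. Note that $X_t^2\le\beta^2\gamma_t^2\psi_t^2$.
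- For $\mathcal E_2$, use (9) with $R=\beta^2/(128L)$. Lemma 3(a) gives $\mathbb E_tY_t\le\chi_t\gamma_t|z_t|M_t/4$.
- For $\mathcal E_3$, apply (10) to $128Lh_t\in[0,1]$, whose conditional mean is $\gamma_tW_t$.
- For $\mathcal E_4$, apply (9) to $\psi_t^2\,\mathbb I[t\in(p,j)]$ and use (3).
- For $\mathcal E_5$, condition on the history just before step 3 of round $t$. The triangle inequality gives $D_t\le\|(b_t,e_p)\|_{V_t^{-1}}+\|(b_t',e_p)\|_{V_t^{-1}}$ for every $p$. So if $D_t\ge2^{j+1}$, the event $\{p_t=p(j),\ \varepsilon_t\ge2^j\}$ has conditional probability at least $1/(4L)$. Apply (10) to its indicator.

There are at most $3+4L^2+2L\le6L^2$ applications. Hence $\mathbb P(\mathcal E^c)\le6L^2e^{-3L}\le2^{-L}\le1/n$.

### 5.1 Validity of the confidence sets

We begin with two deterministic bounds.

**Lemma 4.** *On every trajectory, $\sum_{t\le n}\gamma_t^2\psi_t^2\le8dL^3$ and $\sum_{t\le n}h_t\le20dL^2$.*

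**Proof.** We use $a\le2\log(1+a)$ for $a\in[0,1]$. Within a bucket,
$$\gamma_t^2\psi_t^2=\frac{d\psi_t^2}{d+S_t}\le2d\log\frac{d+S_t+\psi_t^2}{d+S_t}.$$
These terms telescope to at most $2d\log(1+n)\le2dL$. Summing over the buckets gives the first bound.

For the second, note that $\det V_{t+1}=(1+h_t)\det V_t$. Each increment of $V_t$ has operator norm at most $2\cdot4^L$. So the eigenvalues of $nV_{n+1}$ are at most $1+2n^24^L\le e^{4L}$. The dimension is at most $d+2L$, and therefore
$$\sum_th_t\le2\log\det(nV_{n+1})\le8L(d+2L)\le20dL^2.\qquad\blacksquare$$

The following lemma implies Lemma 1.

**Lemma 5.** *On $\mathcal E$, we have $\Phi_t\le\beta^2$ for all $t\le n+1$, and*
$$\sum_{t\le n}\gamma_t\big(|z_t|M_t+W_t\big)\le2\beta^2.\tag{4}$$

**Proof.**

**Step (i)** *(Initial value).* Since $\mathbb P(|\eta|\ge|q_p|)\ge\bar p$, Markov's inequality gives $q_p^2\le1/\bar p$. Hence $\Phi_1\le(1+2^{L+2})/n\le9$.

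**Step (ii)** *(One round).* By (2),
$$\Phi_{t+1}=\Phi_t+2\gamma_t\psi_tz_t+\gamma_t^2\psi_t^2+h_t(z_t+\gamma_t\psi_t)^2 .$$
We have $(z_t+\gamma_t\psi_t)^2\le2z_t^2+2$. If $\chi_t=1$, then splitting according to whether $|z_t|\ge2L$ gives
$$\Phi_{t+1}\le\Phi_t+2X_t+2Y_t+\gamma_t^2\psi_t^2+(8L^2+2)h_t .$$

**Step (iii)** *(Induction).* Suppose that $\chi_1=\dots=\chi_t=1$. Sum the last inequality, and apply $\mathcal E_1$, $\mathcal E_2$ and Lemma 4. This gives
$$
\begin{aligned}
\Phi_{t+1}+\Gamma_t&\le9+(96L+1)\,8dL^3+(8L^2+2)\,20dL^2+\tfrac5{16}\beta^2\\
&\le943\,dL^4+\tfrac5{16}\beta^2\ \le\ \beta^2,
\end{aligned}
$$
because $\beta^2=2304\,dL^4$. Thus $\chi_{t+1}=1$. By induction every $\chi_t$ equals one, and $\sum_t\gamma_t|z_t|M_t=\Gamma_n\le\beta^2$.

Finally, $\mathcal E_3$ and Lemma 4 give $\sum_t\gamma_tW_t\le3840\,dL^3+6L\le\beta^2$. This proves (4). $\blacksquare$

### 5.2 Upper bound on the regret

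We now convert (4) into a bound on the number of rounds at each scale.

**Lemma 6.** *On $\mathcal E$, for every $j\in\mathcal J$,*
$$N_j\lesssim\frac{dL^{11}}{H^2(2^j)}.$$

**Proof.**

**Step (i)** *(Progress in one round).* Let $G_t:=|z_t|M_t+W_t$. We claim that
$$G_t\ge\max\{M_t,\ m_{p_t}(\varepsilon_t)\}.\tag{5}$$
If $|z_t|\ge1$, then $G_t\ge M_t\ge m_{p_t}(\varepsilon_t)$. If $|z_t|<1$, then $|r_t|\le2\varepsilon_t$ whenever $|\eta_t-q_{p_t}|\le\varepsilon_t$. In that case $W_t\ge F(q_{p_t}+\varepsilon_t)-F(q_{p_t}-\varepsilon_t)$, which is at least as large as both terms in the maximum.

**Step (ii)** *(Size of one bucket).* Fix a bucket $(p,j)$ and write $m=m_p(2^j)$. Let $N$ be its number of rounds, and let $G$ and $S$ be the sums of $G_t$ and $\psi_t^2$ over those rounds.

By (5), $N\le G/m$. By $\mathcal E_4$, (5) and $m\le\bar p$,
$$S\le2\bar pN+2G+12L\le\frac{4\bar p}mG+12L .$$
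Every step size in the bucket is at least $(1+S/d)^{-1/2}$. So (4) yields
$$G^2\le\frac{4\beta^4}d(d+S)\le\frac{16\beta^4\bar p}{dm}\,G+4\beta^4\Big(1+\frac{12L}d\Big).$$
An inequality $G^2\le aG+b$ with $a,b\ge0$ implies $G\le a+\sqrt b$. Hence $G\lesssim dL^8\bar p/m$, and
$$N\lesssim\frac{dL^8\,\bar p}{m_p(2^j)^2}.\tag{6}$$

**Step (iii)** *(The best level).* Sum (6) over the at most $2L$ buckets $(p(j),j')$ with $j'\ge j$. Since $m_p$ is nondecreasing,
$$\#\{t:p_t=p(j),\ \varepsilon_t\ge2^j\}\lesssim dL^9/J(2^j).$$
By $\mathcal E_5$ and $J\le1$, we get $N_j\lesssim dL^{10}/J(2^j)$.

If $H^2(2^j)\ge6/n$, then Lemma 3(b) gives $J(2^j)\ge H^2(2^j)/(8L)$, and the lemma follows. Otherwise $N_j\le n<6/H^2(2^j)$. $\blacksquare$

**Proof of part (a) of Theorem 2.** Assume $\mathcal E$. Let $a_t^*$ be an optimal action in round $t$. By Lemma 5 and the choice of $b_t'$,
$$\langle a_t^*-b_t,\theta^*\rangle\le\langle b_t'-b_t,\theta_t\rangle+\beta D_t,\qquad \langle b_t-b_t',\theta^*\rangle\le\langle b_t-b_t',\theta_t\rangle+\beta D_t .$$
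Since $b_t$ is greedy, the first inequality bounds the regret of $b_t$ by $\beta D_t$. The sum of the two inequalities bounds the regret of $b_t'$ by $2\beta D_t$. Therefore
$$R_n\le2\sum_{t\le n}\min\{1,\beta D_t\}.$$

Write $\omega_0:=\omega(d/n)$. The rounds with $D_t<4\max\{\omega_0,2^{-L}\}$ contribute at most $8\beta(n\omega_0+1)$.

Since $D_t\le2\sqrt n<2^{L+1}$, every other round has $D_t\in[2^{j+1},2^{j+2})$ for some $j\in\mathcal J$ with $2^j>\omega_0$. By Lemma 6 and Lemma 3(c), the rounds with a given such $j$ contribute at most
$$2N_j\min\{1,\beta2^{j+2}\}\lesssim dL^{11}\Big(1+\frac{n\omega_0}{d\,2^j}\Big)\min\{1,\beta2^j\}\le L^{11}(d+\beta n\omega_0).$$
Summing over the $2L$ values of $j$ gives $R_n\lesssim L^{14}(d+\sqrt d\,n\omega_0)$.

We also always have $R_n\le2n$. This gives the minimum with $n$, and shows that $\mathcal E^c$ adds at most $2$ to the expected regret. $\blacksquare$

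### 5.3 Lower bound on the regret

Two shifts of $f$ may be at infinite Kullback–Leibler divergence, as they are for uniform noise. We therefore compare every shift with a smoothed version of $f$. The following lemma is proved in Appendix A.

**Lemma 7.** *If $s>0$ and $H^2(s)\le1/50$, there is a density $g$ such that, for all $u\in\mathbb R$,*
$$\mathrm{KL}(f_u\,\|\,g)\lesssim(1+|u|/s)^3H^2(s).$$

**Proof of part (b) of Theorem 2.** Fix $0<s\le1/(4\sqrt d)$. Draw $\theta^*$ from $\mathcal N(0,s^2I)$ conditioned on $\mathbb B$. It suffices to bound the regret averaged over this prior, so we may assume that the algorithm is deterministic. Let $\bar\theta_t$ be the posterior mean before round $t$.

**Step (i)** *(Reduction to the posterior mean).* For $Z\sim\mathcal N(0,s^2I)$,
$$\mathbb E\|\theta^*\|\ge\mathbb E\big[\|Z\|\,\mathbb I[\|Z\|\le1]\big]\ge\mathbb E\|Z\|-\mathbb E\|Z\|^2\ge s\sqrt{2d/\pi}-ds^2\ge\frac{s\sqrt d}2 .$$
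The best action has value $\|\theta^*\|$, while $\mathbb E\langle A_t,\theta^*\rangle\le\mathbb E\|\bar\theta_t\|$. Thus round $t$ has expected regret at least $s\sqrt d/4$ whenever
$$\mathbb E\|\bar\theta_t\|^2\le ds^2/16.\tag{7}$$

**Step (ii)** *(Information in one round).* The posterior density is proportional to
$$e^{-\|\theta\|^2/(2s^2)}\,\mathbb I[\theta\in\mathbb B]\prod_{i<t}f(y_i-\langle A_i,\theta\rangle),$$
which is a Gaussian density times a log-concave function. By Theorem 9, the variable $U:=\langle A_t,\theta^*-\bar\theta_t\rangle$ has posterior third absolute moment at most $2s^3$.

Suppose that $H^2(s)\le1/50$. Mutual information is at most the average divergence to any fixed reference law. Given the past, we take as reference the density $g$ of Lemma 7, shifted by $\langle A_t,\bar\theta_t\rangle$. This gives
$$I(\theta^*;y_t\mid y_1,\dots,y_{t-1})\le\mathbb E\,\mathrm{KL}(f_U\|g)\le C_1H^2(s)$$
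for an absolute constant $C_1$.

**Step (iii)** *(The main term).* The prior has mean zero. By Theorem 9, each of its exponential tilts has covariance at most $s^2I$. Hence $\log\mathbb Ee^{\langle v,\theta^*\rangle}\le s^2\|v\|^2/2$ for all $v$.

The variational formula for the divergence, with $v=\bar\theta_t/s^2$, now gives $\mathrm{KL}(\text{posterior}\,\|\,\text{prior})\ge\|\bar\theta_t\|^2/(2s^2)$. Taking expectations and using the chain rule for mutual information,
$$\mathbb E\|\bar\theta_t\|^2\le2s^2C_1nH^2(s).$$
Choose
$$\lambda:=\min\Big\{\frac1{25},\frac1{64C_1}\Big\},\qquad s:=\min\Big\{\lambda\,\omega(d/n),\frac1{4\sqrt d}\Big\}.$$
Lemma 3(c) gives $H^2(s)\le2\lambda d/n\le1/50$, so (7) holds in every round. The regret is therefore at least
$$ns\sqrt d/4\gtrsim\min\{n,\ \sqrt d\,n\,\omega(d/n)\}.$$

**Step (iv)** *(The additive term).* Now take $s=1/(4\sqrt d)$. Let $\Pi_t$ be the orthogonal projection onto the span of $A_1,\dots,A_{t-1}$. The posterior is invariant under negating the component orthogonal to this span. So $\bar\theta_t$ is the posterior mean of $\Pi_t\theta^*$, and $\mathbb E\|\bar\theta_t\|^2\le\mathbb E\|\Pi_t\theta^*\|^2$.

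Under the unconditioned Gaussian prior, the posterior law of $(I-\Pi_t)\theta^*$ is $\mathcal N(0,s^2(I-\Pi_t))$. Each round therefore adds at most $s^2$ to $\mathbb E\|\Pi_t\theta^*\|^2$. The event $\theta^*\in\mathbb B$ has probability at least $1-ds^2=15/16$. So under our prior,
$$\mathbb E\|\bar\theta_t\|^2\le\tfrac{16}{15}(t-1)s^2 .$$
Hence (7) holds whenever $t-1\le d/20$, and the regret is at least $d/320$.

The larger of the bounds in Steps (iii) and (iv) is at least a constant multiple of $\mathcal R_f(d,n)$. $\blacksquare$

## 6 Discussion

For log-concave noise, the Hellinger modulus determines the minimax regret of linear bandits, and not knowing the noise law costs at most a polylogarithmic factor. Several questions remain.

- We did not optimize the power of the logarithm. For Gaussian noise, existing algorithms have much smaller logarithmic factors. We do not know whether adaptation must cost more than a constant.
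- The lower bound uses a rich action set. With few actions per round, chosen obliviously, it may be possible to remove the factor $\sqrt d$.
- The example after Theorem 2 rules out adaptation to all noise laws. It would be useful to identify larger classes on which adaptation is possible, and to retain a $\sqrt n$ guarantee outside them.

## Appendix A: Omitted proof details

**Proof of Lemma 3(a).** Write $q=q_p$. By (1), the ratio
$$\frac{F(x)}{f(x)}=\int_0^\infty\frac{f(x-v)}{f(x)}\,dv$$
is nondecreasing on $\{f>0\}$. Hence $f(q)\ge pf(x)$ for $x\ge q$. By reflection, $f(q)\ge(1-p)f(x)$ for $x\le q$. So $f(q)\ge2^{-L}f(x)$ for every $x$.

By symmetry, assume that $u:=\varepsilon z>0$. Take any $v$ with $|v-u|\le2\varepsilon$, and note that $2\varepsilon\le u/L$. Every $w\in[u(1-2/L),\,u(1-1/L)]$ satisfies $0\le w\le v$ and $1-w/v\le3/L$. By log-concavity,
$$f(q+w)\ge f(q)^{1-w/v}f(q+v)^{w/v}\ge f(q+v)/8 .$$
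Integrating over $w$ gives $f(q+v)\le8L\,(F(q+u)-p)/u$. Integrating this over the interval of $v$, which has length $4\varepsilon$, proves the claim. $\blacksquare$

**Proof of Lemma 3(b).** On $\{f>0\}$ define $T:=(1-f_s/f)_+$, which is nonincreasing by (1). Since $1-\sqrt a\le1-a$ on $[0,1]$,
$$\int_{f>f_s}\big(\sqrt f-\sqrt{f_s}\big)^2\le\mathbb E\,T(\eta)^2=\int_0^12v\,\pi(v)\,dv,\qquad\pi(v):=\mathbb P(T(\eta)>v).$$

Fix $v$ with $\pi(v)\ge2^{1-L}$. The set $\{T>v\}$ is an initial interval of $\{f>0\}$. Let $c$ be its right endpoint, so that $F(c)=\pi(v)$. Almost everywhere to the left of $c$ we have $f_s\le(1-v)f$. Therefore
$$F(x-s)\le(1-v)F(x)\qquad\text{for all }x\le c .$$
Choose $p=2^{-i}\in\mathcal P$ with $\pi(v)/4<p\le\pi(v)/2$.

- Taking $x=q_p$ gives $p-F(q_p-s)\ge vp$.
- If $q_p+s\le c$, taking $x=q_p+s$ gives $F(q_p+s)-p\ge vp$.
- If $q_p+s>c$, then $F(q_p+s)-p\ge\pi(v)-p\ge p$.

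Thus $m_p(s)\ge vp$, and $J(s)\ge v^2p\ge v^2\pi(v)/4$.

It follows that $\pi(v)\le2/n+4J(s)/v^2$ for every $v\in(0,1)$. Using this for $v\ge n^{-1/2}$, and $\pi(v)\le1$ for smaller $v$, we obtain
$$\int_{f>f_s}\big(\sqrt f-\sqrt{f_s}\big)^2\le\frac3n+4J(s)\log n .$$
The integral over $\{f_s>f\}$ equals the same integral for the reflected density $f(-\cdot)$, which has the same function $J$. Since $H^2(s)$ is the average of the two integrals, the claim follows. $\blacksquare$

**Proof of Lemma 3(c).** Marginals of log-concave functions are log-concave [Pré73]. Hence $1-H^2(s)=\int\sqrt{f(x)f(x-s)}\,dx$ is log-concave in $s$. The function $B:=-\log(1-H^2)$, which takes values in $[0,\infty]$, is therefore even and convex, with $B(0)=0$. In particular $B$ and $H^2$ are nondecreasing on $[0,\infty)$.

Also, $\alpha\le B(\omega(\alpha))\le2\alpha$. For $s\ge\omega(\alpha)$, convexity gives $B(s)\ge\alpha s/\omega(\alpha)$, and so
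$$\frac1{H^2(s)}=1+\frac1{e^{B(s)}-1}\le1+\frac{\omega(\alpha)}{\alpha s}.$$
For $\lambda\le1$, convexity gives $H^2(\lambda\omega(\alpha))\le B(\lambda\omega(\alpha))\le2\lambda\alpha$. $\blacksquare$

**Proof of Lemma 7.** Let $f(x)>0$. We first show that at least one of $f(x-s)$ and $f(x+s)$ exceeds $f(x)/2$. Suppose not. By (1) and its reflection, $f_s\le f/2$ to the left of $x$, and $f_{-s}\le f/2$ to the right of $x$. Then
$$H^2(s)\ge\tfrac12\big(1-2^{-1/2}\big)^2\max\{F(x),1-F(x)\}>\tfrac1{50},$$
a contradiction. By log-concavity, $f\ge f(x)/2$ on an interval of length $s$ with endpoint $x$.

Let $\Lambda$ have the Laplace density $e^{-|v|/s}/(2s)$, and define $g(y):=\mathbb Ef(y-\Lambda)$. Applying the previous paragraph at $x=y-u$ gives
$$g(y)\ge\tfrac14e^{-1-|u|/s}f_u(y).$$
By Lemma 10 and the convexity of the squared Hellinger distance,
$$\mathrm{KL}(f_u\|g)\le(5+|u|/s)\int\big(\sqrt{f_u}-\sqrt g\big)^2\le2(5+|u|/s)\,\mathbb EH^2(u-\Lambda).$$
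Monotonicity and the triangle inequality give $H(v)\le\lceil|v|/s\rceil H(s)$. Hence $\mathbb EH^2(u-\Lambda)\lesssim(1+|u|/s)^2H^2(s)$, and the lemma follows. $\blacksquare$

## Appendix B: Concentration inequalities and technical results

The following martingale bound is standard. We include its short proof.

**Lemma 8.** *Let $(\mathcal H_t)$ be a filtration. Let $Z_t$ be $\mathcal H_{t+1}$-measurable with $|Z_t|\le R$, and put $\mu_t:=\mathbb E[Z_t\mid\mathcal H_t]$. Fix $0<\lambda\le1/(2R)$. With probability at least $1-\delta$, for all $t$,*
$$\sum_{i\le t}Z_i\le\sum_{i\le t}\mu_i+\lambda\sum_{i\le t}Z_i^2+\frac{\log(1/\delta)}\lambda.\tag{8}$$
*If also $Z_t\ge0$, then each of the following holds for all $t$ with probability at least $1-\delta$:*
$$\sum_{i\le t}Z_i\le2\sum_{i\le t}\mu_i+4R\log(1/\delta),\tag{9}$$
$$\sum_{i\le t}\mu_i\le\frac32\sum_{i\le t}Z_i+2R\log(1/\delta).\tag{10}$$

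**Proof.** For $a\ge-1/2$ we have $e^{a-a^2}\le1+a$. Hence $\exp\sum_{i\le t}(\lambda Z_i-\lambda^2Z_i^2-\lambda\mu_i)$ is a nonnegative supermartingale, and Ville's inequality gives (8). For (9) and (10), apply (8) to $Z_t$ and to $-Z_t$ with $\lambda=1/(2R)$, and use $Z_t^2\le RZ_t$. $\blacksquare$

The lower bound uses two published inequalities.

**Theorem 9** ([BL76, Theorem 5.1]). *Suppose that $\theta\in\mathbb R^d$ has density proportional to $e^{-\|\theta\|^2/(2s^2)}$ times a log-concave function. Then for all $a\in\mathbb R^d$ and $k\ge1$,*
$$\mathbb E|\langle a,\theta-\mathbb E\theta\rangle|^k\le\mathbb E|\langle a,Z\rangle|^k,\qquad Z\sim\mathcal N(0,s^2I).$$

**Lemma 10** ([BM98, Lemma 5]). *If two probability densities satisfy $g_1\le Rg_2$, then*
$$\mathrm{KL}(g_1\|g_2)\le(2+\log R)\int\big(\sqrt{g_1}-\sqrt{g_2}\big)^2 .$$
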